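# Estimating Canonical Graphons When Degrees Are Nearly Tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphon with a strictly increasing degree function has a canonical representation, which is usually estimated by sorting the nodes by degree. The standard rate for this approach requires the slope of the degree function to be bounded away from zero. We remove that requirement. Consider an $\alpha$-Hölder canonical graphon, $\alpha\ge1$, observed through one graph with $n$ nodes and known density parameter $\rho\ge1/n$. We construct an estimator whose mean integrated squared error is at most $\Phi+1/n$, up to logarithmic factors. Here $\Phi$ is the $2\alpha$-th moment of the fraction of nodes whose normalized expected degree is within $(n\rho)^{-1/2}$ of that of a random node. The estimator runs in nearly linear time and needs only $\rho$ and an upper bound on $\alpha$. For a large enough Hölder radius, the bound is locally minimax, up to logarithmic factors, around every $\alpha$-Hölder monotone degree function that satisfies a boundedness condition. As a consequence we determine, up to logarithmic factors, the minimax risk when the slope $\gamma$ of the degree function tends to zero. In dense graphs the rate $1/n$ survives down to $\gamma=n^{-(\alpha-1)/(2\alpha)}$.

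*Keywords:* graphon, exchangeable graph model, weak identifiability, degree sorting, minimax rate.

## 1. Introduction

Graphons are the standard non-parametric model for network data. A graphon is determined only up to a relabeling of its latent space, so a labeling has to be chosen before an estimate can be plotted or compared with another. The usual choice, due to Bickel and Chen (2009), orders the latent space by expected degree. The resulting function is the *canonical graphon*.

### 1.1 Weakly identified graphons

Chan and Airoldi (2014) turned this choice into an algorithm, sorting-and-smoothing (SAS). They state a mean squared error of order $(\log n)/n$ for dense Lipschitz graphons, assuming among other things that the degree function has slope at least $\gamma>0$. Their constant grows like $\gamma^{-2}$.

A lower bound on the slope is much stronger than identifiability, which needs only strict monotonicity. It fails for two of the test graphons in that paper, numbers 5 and 10, whose degree functions have zero derivative at the origin. It also holds only with a small $\gamma$ whenever a sizable group of nodes has similar degrees. This paper asks how well the canonical graphon can be estimated under strict monotonicity alone, and whether the best accuracy is available at the computational cost of sorting.

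### 1.2 Related work

One group of methods avoids choosing a labeling. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) analyze least squares. For smoothness at least one, its error up to relabeling is $O(\log(n\rho)/(n\rho))$. Least squares is computationally expensive, and Luo and Gao (2024) give evidence that efficient methods cannot match it. These estimators do not return the canonical graphon.

A second group sorts by degree (Chan and Airoldi, 2014; Yang, Han and Airoldi, 2014). Borgs, Chayes, Cohn and Ganguly (2021) prove consistency, without a rate, under strict monotonicity and diverging average degree. Sogan and Rebafka (2026a) extend sorting to collections of networks under a lower bound on the slope. Sogan and Rebafka (2026b) study rooted motifs as a substitute for degrees in identification.

We borrow several ideas from neighboring problems. Refining a rough order by a second sort is known for matrices and graphons with shape constraints (Mao, Pananjady and Wainwright, 2020; Janssen and Smith, 2022; Giraud, Issartel and Verzelen, 2023). Here smoothness takes the place of the shape constraint. Unbiased estimation of polynomials, paired with lower bounds by moment matching, follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Vinayak, Kong, Valiant and Kakade (2019) use related arguments for mixtures of independent binomial counts. Our kernel is the Gaussian-damped sinc function of sampling theory (Schmeisser and Stenger, 2007).

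### 1.3 Contributions

We show that, up to logarithmic factors, the difficulty of the problem is governed by one functional $\Phi$ of the degree distribution, which measures near-ties (Section 2). All results assume smoothness $\alpha\ge1$ and known $\rho\in[1/n,1]$.

We propose the *sort, re-sort and smooth* (SRS) algorithm (Section 3). Its risk is at most $\Phi+1/n$, up to logarithmic factors, for every $\alpha$-Hölder canonical graphon (Theorem 1). It adapts to the degree function, the Hölder radius and any $\alpha$ below a chosen bound.

The matching lower bounds (Section 5) need a sufficiently large Hölder radius. Theorem 2 shows that no estimator does better, beyond logarithmic factors, even if it is told the degree function to accuracy $(n\rho)^{-1/2}$. It applies to every $\alpha$-Hölder monotone degree function whose rank-one graphon is bounded away from 0 and 1. Theorem 3 gives the minimax risk for every slope $\gamma\le1/20$, both for the canonical graphon and up to relabeling, again up to logarithmic factors.

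For example, take $\rho=1$, $\alpha=2$ and $\gamma=n^{-1/4}$. Ignoring logarithms, the bound stated for SAS is $n^{-1/2}$, while SRS attains $n^{-1}$.

## 2. Graphons and identifiability

### 2.1 The model

A graphon is a symmetric function $w:[0,1]^2\to[0,1]$. We observe the adjacency matrix $G$ generated by
$$
U_1,\dots,U_n\overset{iid}{\sim}\mathrm{Uniform}[0,1],\qquad G_{ij}\mid U\sim\mathrm{Bernoulli}(\rho\,w(U_i,U_j)),
$$
independently for $i<j$. Throughout,
$$
\lambda=n\rho\ge1,\qquad \sigma=\lambda^{-1/2},\qquad \Lambda=\log n .
$$
The degree function is $g_w(x)=\int_0^1w(x,y)\,dy$. The normalized degree of node $i$ estimates $g_w(U_i)$ with an error of order $\sigma$.

Let $\|\cdot\|_\alpha$ be the Hölder norm. It bounds the derivatives of order at most $\lceil\alpha\rceil-1$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of them.

**Definition 1.** For $\alpha\ge1$ and $L\ge1$, $\mathcal W(\alpha,L)$ is the set of graphons with $\|w\|_\alpha\le L$ and $g_w$ strictly increasing.

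The risk of an estimator is $\mathbb E\|\hat w-w\|_2^2$, with no relabeling allowed. For comparison we also use $\delta_2(\hat w,w)$, the infimum of $\|\hat w-w(\pi(\cdot),\pi(\cdot))\|_2$ over measure-preserving bijections $\pi$.

### 2.2 A measure of identifiability

**Definition 2 (Near-ties).** For a nondecreasing $g$ and $r>0$, let
$$
t_g(x,r)=\mathrm{Leb}\{y:|g(y)-g(x)|\le r\},\qquad \Phi_g(r)=\int_0^1t_g(x,r)^{2\alpha}\,dx .
$$

For $\alpha=1$, $\Phi_g(r)$ is the probability that two random nodes both have normalized expected degree within $r$ of a third. The function $g$ is strictly increasing exactly when $\Phi_g(r)\to0$ as $r\to0$. Thus $\Phi_g$ is a quantitative form of the identifiability condition.

**Lemma 1.** Let $p_b=\mathrm{Leb}\{x:br\le g(x)<(b+1)r\}$, $b\in\mathbb Z$. For $a\ge1$ and $\theta\in(0,1]$,
$$
\sum_bp_b^{2\alpha+1}\le\Phi_g(r),\qquad \Phi_g(ar)\le(5a)^{2\alpha}\sum_bp_b^{2\alpha+1},
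$$
$$
\int_0^1\Big(\sup_y\{t_g(y,r)-\theta|x-y|\}\Big)^{2\alpha}dx\le C_{\alpha,\theta}\,\Phi_g(r).
$$

## 3. Proposed SRS algorithm

Degree sorting leaves the nodes shuffled within cells of some length $h$. A shuffle can change an entry of $w$ by order $h$, whereas smoothness should allow an error of $h^\alpha$.

The algorithm closes this gap through a dichotomy. If the rows $w(x,\cdot)$ move by at most about $h^\alpha$ across a cell, the shuffle is harmless. If they move by much more, they closely follow a polynomial curve, and such a curve is nearly straight on most cells. The direction of motion then supplies a second sorting key. The faster the rows move, the more accurate this key becomes.

The input is $G$, $\rho$ and an integer $\ell\ge1$ with $\alpha\le\ell+1$. Let $\zeta\le1/100$ be a small absolute constant, fixed in Appendix B.5, and put
$$
\tau=\sigma\Lambda^4,\quad Q=\lceil4000\ell^3/\zeta\rceil,\quad M=Q(\ell+1),\quad\theta=\frac{\zeta}{100M},\quad\omega=8\Lambda,\quad B=\lceil40\omega\rceil .
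$$
Take disjoint node sets $V_0,\dots,V_5$ of size $N=\lfloor n/6\rfloor$. Within $V_3$, take disjoint blocks $Z_0,\dots,Z_{B+1}$ of size $N_0=\lfloor N/(B+2)\rfloor$. If a step below requires an average over an empty set, the algorithm returns 0.

### 3.1 Stage 1: Sorting

For $i\notin V_0$ let $D_i=(\rho N)^{-1}\sum_{j\in V_0}G_{ij}$. Let $\hat g$ be the empirical quantile function of $(D_i)_{i\in V_1}$. Define a rough rank and a bound on its error by
$$
R_i=\mathrm{Leb}\{y:\hat g(y)\le D_i\},\qquad \bar t(x)=\sup_y\{t_{\hat g}(y,2\tau)-\theta|x-y|\}.
$$
Cut $[0,1]$ at $x_0=0$ and $x_k=x_{k-1}+\bar t(x_{k-1})/\zeta$, merging the last incomplete piece into its predecessor. This gives cells $I_k=[x_{k-1},x_k)$, $k=1,\dots,K$, with the last cell closed. Write $h_k$ for the length of $I_k$ and $\bar x_k$ for its midpoint. Return 0 unless $M\le K\le1/\tau$.

### 3.2 Stage 2: Re-sorting

Equip $\mathbb R^K$ with the inner product $\langle a,a'\rangle=\sum_lh_la_la'_l$ and its norm $\|\cdot\|$. The *profile* of node $i$ in block $b$ is the vector
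$$
(Y_{ib})_l=\frac1{\rho N_0h_l}\sum_{j\in Z_b}G_{ij}\mathbf 1\{R_j\in I_l\},\qquad l=1,\dots,K.
$$
Let $d_k$ be the average of $Y_{i0}$ over the nodes $i\in V_2$ with $R_i$ in the right half of $I_k$, minus the same average for the left half. Let $m_k$ be the average of $Y_{i,B+1}$ over the nodes $i\in V_2$ with $R_i\in I_k$. A node $i\in V_4\cup V_5$ with $R_i\in I_k$ receives the scores
$$
S_{ib}=\frac{\langle Y_{ib}-m_k,\,d_k\rangle}{\|d_k\|^2},\qquad b=1,\dots,B,
$$
which are set to 0 if $d_k=0$. Write $S_i=(S_{i1},\dots,S_{iB})$.

From the second sort we need only the nodes whose noise-free score is zero, together with their rank. We extract both with polynomial weights, which removes the bias caused by noise in the scores. Let $\Psi$ be the Taylor polynomial of degree $B$ at 0 of
$$
\frac12-\int_0^z\kappa_0(s)\,ds,\qquad\kappa_0(z)=\frac{\sin\omega z}{\pi z}\,e^{-\omega z^2},
$$
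and let $\kappa=-\Psi'$. The *polar form* of a polynomial $\psi(z)=\sum_{j\le B}c_jz^j$ is
$$
\psi^\natural(z_1,\dots,z_B)=\sum_{j\le B}c_j\binom Bj^{-1}e_j(z_1,\dots,z_B),
$$
where $e_j$ is the elementary symmetric polynomial of degree $j$.

Let $\mathcal J_k=\{i\in V_4:R_i\in I_k\}$ and set
$$
v_i=\frac{\kappa^\natural(S_i)}{\sum_{j\in\mathcal J_k}\kappa^\natural(S_j)}\quad(i\in\mathcal J_k),\qquad
\hat x_k=\frac1N\Big(\#\{i\in V_4:R_i<x_{k-1}\}+\sum_{i\in\mathcal J_k}\Psi^\natural(S_i)\Big).
$$
Two safeguards apply. If the denominator of $v_i$ is below $Nh_k/4$, or if $|\kappa^\natural(S_i)|>\omega$ for some $i\in\mathcal J_k$, use the equal weights $v_i=1/|\mathcal J_k|$. In every case, project $\hat x_k$ onto the middle half of $I_k$. The same construction on $V_5$ gives sets $\mathcal J'_l$, weights $v_j$ and locations $\hat y_l$.

### 3.3 Stage 3: Smoothing

The weighted histogram
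$$
\hat H_{kl}=\frac1\rho\sum_{i\in\mathcal J_k}\sum_{j\in\mathcal J'_l}v_iv_jG_{ij}
$$
estimates $w(\hat x_k,\hat y_l)$. Re-sorting can fail on a few cells, so we interpolate robustly.

For each cell, fix a *run* of $M$ consecutive cells containing it, and divide the run into $Q$ groups of $\ell+1$ cells. Let $(x,y)\in I_k\times I_l$. For each group from the run of $k$ and each group from the run of $l$, interpolate the corresponding values of $\hat H$ by a polynomial of degree at most $\ell$ in each variable. The estimate $\hat w(x,y)$ is a median of these $Q^2$ polynomials at $(x,y)$, projected onto $[0,1]$.

### 3.4 Complexity

Let $E$ be the number of edges. Stage 1 costs $O(E+n\log n)$ arithmetic operations. The vectors $d_k$ and $m_k$, the scores and the histogram cost $O(E+nB+K^2)$, and $K^2\le n$. Each polar form costs $O(B^2)$. The total is $O(E+n\log^2n)$.

## 4. Theoretical properties of the SRS algorithm

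Fix $w\in\mathcal W(\alpha,L)$ and write $g=g_w$. In this section and its proofs, $n$ is large, and $c$, $C$, $O(\cdot)$ and $o(\cdot)$ depend only on $(\alpha,L,\ell)$. "With high probability" means with probability at least $1-Cn^{-2}$. We begin with two reductions, both of which use that the loss is at most 1.

First, we may assume
$$
\sup_xt_g(x,3\tau)\le\zeta/(3M).\tag{4.1}
$$
Otherwise $\Phi_g(6\tau)\ge c$, so $\Lambda^{8\alpha}\Phi_g(\sigma)\ge c$ by Lemma 1, and Theorem 1 below is trivial. In particular $\tau\le1$.

Second, given $U_i$, the variable $\rho ND_i$ is Binomial$(N,\rho g(U_i))$. By Bernstein's inequality, $\max_i|D_i-g(U_i)|\le\tau/4$ with high probability. We may therefore analyze the algorithm with each $D_i$ replaced by its projection onto $[g(U_i)-\tau/4,\,g(U_i)+\tau/4]$.

Let $\mathcal F$ be generated by the labels of $V_0\cup V_1$ and the edges between these two sets. The cells are $\mathcal F$-measurable. Given $\mathcal F$, the pairs $(U_i,R_i)$, $i\in V_2\cup\dots\cup V_5$, are independent copies of a pair $(U,R)$ with $U$ uniform. Given these pairs as well, the edges among these nodes are still independent with means $\rho w(U_i,U_j)$.

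### 4.1 Accuracy of degree sorting

**Lemma 2.** On an $\mathcal F$-measurable event of high probability, the following hold.

(a) $g(x_k)-g(\bar x_k)>\tau$, $h_k\ge c\tau$ and $M\le K\le1/\tau$. The lengths of the cells in a run differ by a factor of at most 4.

(b) If the segment between $U_i$ and $R_i$ meets $I_k$, then $|U_i-R_i|\le2\zeta h_k$.

(c) $\hat\Phi:=\sum_kh_k^{2\alpha+1}\le C\Lambda^{8\alpha}\Phi_g(\sigma)$.

Lemmas 3 to 6 are conditional on $\mathcal F$, on this event. Let $I_k^+$ be the set of points of $[0,1]$ within $2\zeta h_k$ of $I_k$. By (b), $R\in I_k$ implies $U\in I_k^+$, and $\mathbb P(R\in I_k)/h_k\in[1/2,2]$.

### 4.2 Accuracy of re-sorting

The expected profile of a node with label $x$ is the vector $f(x)$ with coordinates
$$
f_l(x)=h_l^{-1}\,\mathbb E[w(x,U)\mathbf 1\{R\in I_l\}].
$$
It satisfies $\|f_l\|_\alpha\le2L$ and $\langle f(x),\mathbf 1\rangle=g(x)$. In the local coordinate $u=2(x-\bar x_k)/h_k$, Taylor's theorem gives
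$$
f(x)=f(\bar x_k)+\sum_{j=1}^\ell a_{kj}u^j+O(h_k^\alpha),\qquad x\in I_k^+,\tag{4.2}
$$
in each coordinate, where $a_{kj}=0$ for $j\ge\alpha$. Put
$$
A_k=\max_j\|a_{kj}\|\le Ch_k,\qquad\eta_k=h_k^\alpha+\hat\Phi^{1/2}+n^{-1/2},
$$
$$
O_{kl}=\sup\{|w(x,y)-w(x',y)|:x,x'\in I_k^+,\ y\in I_l^+\}.
$$
The profiles use only the rough ranks of the columns. They nevertheless detect any movement of the rows that exceeds the target accuracy $\eta_k$.

**Lemma 3.** For every $k$, $\sum_lh_lO_{kl}^2\le C(A_k+\eta_k)^2$.

Call cell $k$ *flat* if $A_k\le\Lambda^5\eta_k$. Call it *straight* if it is not flat and $\sum_{j\ge2}4^j\|a_{kj}\|\le\zeta\|a_{k1}\|$. A cell is *good* if it is flat or straight.

**Lemma 4.** In every run, at most $Q/4$ cells are not good.

The quality of the weights in cell $k$ is measured by
$$
\mu_k=\max_{1\le j\le\ell}\Big|\sum_{i\in\mathcal J_k}v_i\Big(\frac{U_i-\hat x_k}{h_k}\Big)^j\Big|.
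$$
The next lemma is the main step. It shows that $\mu_k$ is small whenever the rows move quickly.

**Lemma 5.** With high probability, every cell satisfies
$$
\sum_{\mathcal J_k}|v_i|\le C\Lambda,\qquad\sum_{\mathcal J_k}v_i^2\le\frac{C\Lambda^2}{nh_k},
$$
and every good cell satisfies $(A_k+\eta_k)\mu_k\le C\Lambda^6\eta_k$. The same holds for $V_5$.

### 4.3 Accuracy of the histogram

**Lemma 6.** If $\mathcal E$ is the event of Lemma 5, then
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k,l\ \mathrm{good}}h_kh_l\big(\hat H_{kl}-w(\hat x_k,\hat y_l)\big)^2\Big]\le C\Lambda^{14}\Big(\hat\Phi+\frac1n\Big).
$$

### 4.4 Overall risk

**Theorem 1.** Let $1\le\alpha\le\ell+1$. There are $C$ and $n_0$, depending only on $(\alpha,L,\ell)$, such that for all $n\ge n_0$, $\rho\in[1/n,1]$ and $w\in\mathcal W(\alpha,L)$, the SRS estimator satisfies
$$
\mathbb E\|\hat w-w\|_2^2\le C(\log n)^{8\alpha+14}\Big(\Phi_{g_w}(\sigma)+\frac1n\Big).
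$$

## 5. Optimality and examples

### 5.1 A lower bound around each degree function

**Theorem 2.** Let $\alpha\ge1$. Let $g$ be nondecreasing with $\|g\|_\alpha\le L_0$, and suppose that for some $\varepsilon_*>0$,
$$
\varepsilon_*\le\frac{g(x)g(y)}{\int_0^1g}\le1-\varepsilon_*\qquad\text{for all }x,y.\tag{5.1}
$$
There are $L_1$, $n_0$ and $c>0$, depending only on $(\alpha,L_0,\varepsilon_*)$, such that for $L\ge L_1$, $n\ge n_0$ and $\rho\in[1/n,1]$,
$$
\inf_{\hat w}\ \sup_{w\in\mathcal W(\alpha,L):\ \|g_w-g\|_\infty\le\sigma}\mathbb E\|\hat w-w\|_2^2\ \ge\ c\Big(\frac{\Phi_g(\sigma)}{(\log n)^{4\alpha+2}}+\frac1n\Big).
$$

On this class, $\Phi_{g_w}(\sigma)\le\Phi_g(3\sigma)\le C\Phi_g(\sigma)$. Hence SRS is minimax up to logarithmic factors on all these classes simultaneously. The constants are uniform in $g$, so $g$ may depend on $n$.

### 5.2 Vanishing slope

Let $\mathcal S(\gamma)$ be the set of $w\in\mathcal W(\alpha,L)$ with $g_w(y)-g_w(x)\ge\gamma(y-x)$ for all $x<y$. Write $a\approx b$ if $a/b$ and $b/a$ are at most $C(\log n)^C$, with $C$ independent of $n$, $\rho$ and $\gamma$.

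**Theorem 3.** Let $\alpha\ge1$, let $L$ be sufficiently large in terms of $\alpha$, and let $n\ge n_0(\alpha,L)$. For all $\rho\in[1/n,1]$ and $0<\gamma\le1/20$,
$$
\inf_{\hat w}\sup_{w\in\mathcal S(\gamma)}\mathbb E\|\hat w-w\|_2^2\approx\min\{1,(\gamma^2\lambda)^{-\alpha}\}+\frac1n,
$$
$$
\inf_{\hat w}\sup_{w\in\mathcal S(\gamma)}\mathbb E\,\delta_2^2(\hat w,w)\approx\min\{\lambda^{-1},(\gamma^2\lambda)^{-\alpha}\}+\frac1n .
$$

There are four regimes, shown here up to logarithmic factors.

| Strength of identification | Canonical risk | Risk up to relabeling |
|---|---|---|
| $\gamma^2\lambda\ge n^{1/\alpha}$ | $1/n$ | $1/n$ |
| $\lambda^{1/\alpha}\le\gamma^2\lambda\le n^{1/\alpha}$ | $(\gamma^2\lambda)^{-\alpha}$ | $(\gamma^2\lambda)^{-\alpha}$ |
| $1\le\gamma^2\lambda\le\lambda^{1/\alpha}$ | $(\gamma^2\lambda)^{-\alpha}$ | $1/\lambda$ |
| $\gamma^2\lambda\le1$ | $1$ | $1/\lambda$ |

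In the first two regimes, the canonical labeling comes at no extra cost. In the last two, finding the labeling dominates the risk. SRS attains every entry except the two entries $1/\lambda$, for which we use least squares.

### 5.3 Flat points

Suppose that $g'(x)$ is of order $|x-z|^{\beta-1}$ for some $z\in[0,1]$ and $\beta\ge1$. Then $t_g(x,\sigma)$ is of order $\min\{\sigma^{1/\beta},\sigma|x-z|^{1-\beta}\}$, and integration gives
$$
\Phi_g(\sigma)\approx\lambda^{-\alpha}+\lambda^{-(2\alpha+1)/(2\beta)}.
$$

Test graphon 10 of Chan and Airoldi (2014) is $\log(1+\max(x,y)/2)$. It has $g'(x)=x/(2+x)$, so $\beta=2$, and it satisfies (5.1). For dense Lipschitz graphons around this degree function, the minimax risk of Theorem 2 is therefore $\approx n^{-3/4}$. A single flat point changes the exponent.

More smoothness restores it. If $w$ is a real-analytic canonical graphon on the closed square, then $g_w'$ has finitely many zeros, each of finite order. If also $\lambda\ge n^\epsilon$ for some $\epsilon>0$, then SRS with a large enough $\ell$ has risk at most $1/n$ times a power of $\log n$.

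## 6. Conclusion

For smoothness at least one, the mass of near-ties among the degrees determines the local minimax risk of a canonical graphon, up to logarithmic factors. Two sorts and a local interpolation attain this risk in nearly linear time.

We have not optimized the constants or the powers of $\log n$, and we make no claim about performance at moderate sample sizes. The local lower bound does not cover degree functions that violate (5.1), such as those that vanish at an endpoint.

## Appendix A. Polynomial weights

**Lemma A.** For large $n$, the following hold.

(i) On $[-2,2]$, $|\kappa|\le\omega/2$ and $|\Psi|\le2\omega$. For real $z$ with $1/2\le|z|\le2$, $|\kappa(z)|+|\Psi(z)-\mathbf 1\{z<0\}|\le Cn^{-2}$.

(ii) If $\varphi$ is analytic and bounded on the unit disc, then $\int_{-1/2}^{1/2}\kappa\varphi=\varphi(0)+O(n^{-2}\sup|\varphi|)$.

(iii) If $\psi\in\{\kappa,\Psi\}$, $s\in[-2,2]$ and $\max_b|z_b-s|\le\epsilon\le B^{-2}$, then
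$$
|\psi^\natural(z_1,\dots,z_B)-\psi(s)|\le2B^2\epsilon\max_{[-2,2]}|\psi| .
$$

*Proof.* On $|z|=4$ we have $|\kappa_0(z)|\le e^{20\omega}$. Cauchy's estimates give $|\kappa-\kappa_0|\le2^{1-B}e^{20\omega}\le n^{-2}$ on $[-2,2]$. It is therefore enough to prove (ii) for $\kappa_0$.

Write
$$
\kappa_0(z)\varphi(z)=\frac{(e^{i\omega z}-e^{-i\omega z})e^{-\omega z^2}\varphi(z)}{2\pi iz}
$$
and move the path of integration to the lower semicircle of radius $1/2$. Then move the term containing $e^{i\omega z}$ to the upper semicircle, which contributes the residue $\varphi(0)$. At a point $z=x+iy$ of its own semicircle, each exponential factor has modulus
$$
\exp\{-\omega(|y|-y^2+x^2)\}\le e^{-\omega/4}=n^{-2},
$$
because $|y|-y^2\ge y^2$. This proves (ii).

On the real line $|\kappa_0|\le\omega/\pi$, and $|\kappa_0(z)|\le n^{-2}$ for $|z|\ge1/2$. Part (i) follows from these bounds, from (ii) with $\varphi=1$, and from the evenness of $\kappa$.

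For (iii), a symmetric function that is affine in each variable is determined by its values on the diagonal. Hence
$$
\psi^\natural(z_1,\dots,z_B)=\sum_{j\le B}\frac{\psi^{(j)}(s)}{j!}\binom Bj^{-1}e_j(z_1-s,\dots,z_B-s).
$$
Markov's inequality for polynomials gives $|\psi^{(j)}(s)|\le B^{2j}\max_{[-2,2]}|\psi|$. The terms with $j\ge1$ sum to at most $(e^{B^2\epsilon}-1)\max|\psi|$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $J_b$ be the interval on which $br\le g<(b+1)r$. For $x\in J_b$,
$$
t_g(x,r)\ge p_b,\qquad t_g(x,ar)\le\sum_{|j|\le\lceil a\rceil}p_{b+j}.
$$
The first claim is immediate. The second follows from the inequalities of Hölder and Minkowski in $\ell^{2\alpha+1}$, since $2\lceil a\rceil+1\le5a$.

For the third, let $q_b=p_{b-1}+p_b+p_{b+1}$. The integrand is at most $\sum_b(q_b-\theta\,\mathrm{dist}(x,J_b))_+^{2\alpha}$, where the sum is over nonempty $J_b$. Its integral is at most $\sum_bq_b^{2\alpha}(p_b+2q_b/\theta)\le C\sum_bp_b^{2\alpha+1}$. ∎

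### B.2 Proof of Lemma 2

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with high probability the empirical quantile function of the labels in $V_1$ is within $C\sqrt{\Lambda/n}=o(\tau)$ of the identity. Since $g$ is increasing and Lipschitz, $\|\hat g-g\|_\infty\le\tau/2$. Therefore
$$
t_g(x,\tau)\le t_{\hat g}(x,2\tau)\le t_g(x,3\tau).\tag{B.1}
$$

The function $\bar t$ is $\theta$-Lipschitz, and $1\le\zeta h_k/\bar t(x_{k-1})\le3$. Its values at the left endpoints of consecutive cells differ by a factor within $1\pm1/(100M)$. This gives the comparison of lengths in (a), and also
$$
\zeta h_k/4\le\bar t(x)\le(\zeta+\theta)h_k,\qquad x\in I_k.\tag{B.2}
$$
By (B.1) and (B.2), $t_g(\bar x_k,\tau)<h_k/2$. Thus $g(x_k)-g(\bar x_k)>\tau$, which implies $h_k\ge2\tau/L$ and $K\le1/\tau$. By (4.1), $h_k\le1/M$, so $K\ge M$.

For (b), if $g(y)<g(U_i)-\tau$ then $\hat g(y)<D_i$, and if $g(y)>g(U_i)+\tau$ then $\hat g(y)>D_i$. So $R_i$ and $U_i$ both lie in the interval $\{y:|g(y)-g(U_i)|\le\tau\}$. For any $z\in I_k$ between them,
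$$
|R_i-U_i|\le\bar t(U_i)\le\bar t(z)+\theta|R_i-U_i|.
$$
Now (b) follows from (B.2).

Finally, (B.2), (B.1) and Lemma 1 give $\hat\Phi\le C\int\bar t^{\,2\alpha}\le C\Phi_g(3\tau)\le C\Lambda^{8\alpha}\Phi_g(\sigma)$. ∎

### B.3 Proof of Lemma 3

We use a consequence of Taylor's theorem and Lagrange interpolation. Suppose that $\|D\|_\alpha\le C$, and that $\xi_0,\dots,\xi_\ell$ lie in an interval of length at most $Ch$ and are at least $ch$ apart. Then, on that interval,
$$
|D|\le C\max_j|D(\xi_j)|+Ch^\alpha.\tag{B.3}
$$

Fix $x,x'\in I_k^+$ and let $D(y)=w(x,y)-w(x',y)$. Choose $\ell+1$ pairwise nonadjacent cells $l'$ in the run of $l$. Their enlargements $I_{l'}^+$ are at least $ch_l$ apart. By the mean value theorem for integrals, there are points $\xi_{l'}\in I_{l'}^+$ with
$$
f_{l'}(x)-f_{l'}(x')=\frac{\mathbb P(R\in I_{l'})}{h_{l'}}D(\xi_{l'}).
$$
From (B.3) and (4.2),
$$
O_{kl}\le C\sum_{l'\text{ in the run of }l}\ \sum_j|(a_{kj})_{l'}|+Ch_k^\alpha+Ch_l^\alpha .
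$$
Square, multiply by $h_l$ and sum over $l$. Each $l'$ occurs for at most $2M$ values of $l$, all with $h_l\le4h_{l'}$. The sum is at most $C(A_k^2+h_k^{2\alpha}+\hat\Phi)$. ∎

### B.4 Proof of Lemma 4

Let $P$ be the Taylor polynomial of $f$, of degree $\lceil\alpha\rceil-1$, at some point of the run. For each cell $k$ of the run, the vectors $\tilde a_{kj}=P^{(j)}(\bar x_k)(h_k/2)^j/j!$ satisfy $\|\tilde a_{kj}-a_{kj}\|\le Ch_k^\alpha$.

The derivative $P'$ takes values in a subspace of dimension at most $\ell$. In an orthonormal basis of that subspace, its nonzero coordinates are polynomials with at most $\ell^2$ complex roots in total.

Suppose that $\bar x_k$ is at distance at least $100\ell h_k/\zeta$ from all these roots. Factoring a coordinate $p$ gives $|p^{(j-1)}(\bar x_k)|\le(\zeta/(100h_k))^{j-1}|p(\bar x_k)|$. Hence
$$
\sum_{j\ge2}4^j\|\tilde a_{kj}\|\le\sum_{j\ge2}4^j(\zeta/100)^{j-1}\|\tilde a_{k1}\|\le\frac\zeta4\|\tilde a_{k1}\|.
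$$
If the cell is not flat, then $h_k^\alpha\le\Lambda^{-5}A_k$, and so the cell is straight for large $n$.

Lengths within a run differ by a factor of at most 4, so each root excludes at most $800\ell/\zeta+1$ cells. In total at most $801\ell^3/\zeta\le Q/4$ cells are excluded. ∎

### B.5 Proof of Lemma 5

Every concentration inequality below is applied with failure probability at most $n^{-20}$, which leaves room for the union bounds.

By the DKW inequality, the empirical distribution functions of the labels in $V_2$, $V_4$, $V_5$ and $Z_0$ are within $C\Lambda/\sqrt n=o(\tau)$ of the identity. By Lemma 2(b), the fraction of each of these sets whose rank lies in a given half of $I_k$ is then between $h_k/4$ and $h_k$. The safeguards give $|v_i|\le4\omega/(Nh_k)$. The two bounds on the weights follow, and so does $\mu_k\le C\Lambda$. This settles the flat cells.

Now fix a straight cell $k$. Then $A_k=\|a_{k1}\|$. Put $\varepsilon=\eta_k/A_k$, so that
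$$
\varepsilon<\Lambda^{-5},\qquad n^{-1/2}\le A_k\varepsilon\le Ch_k\varepsilon .
$$
It suffices to prove $\mu_k\le C\Lambda^4\varepsilon$. By Lemma 2(a) and (4.2),
$$
\tau<g(x_k)-g(\bar x_k)\le\|f(x_k)-f(\bar x_k)\|\le2A_k.\tag{B.4}
$$
Write $u_i$ for the local coordinate of $U_i$. In Steps 1 and 2, the constants in $O(\zeta)$ are absolute.

**Step 1: the direction.** Condition on the labels and ranks in $V_2$. Let $D(y)$ be the average of $w(U_i,y)$ over the right half of the cell minus its average over the left half, with the same nodes as in $d_k$. Given also the labels and ranks in $Z_0$, coordinate $l$ of $d_k$ has mean
$$
\frac1{N_0h_l}\sum_{j\in Z_0}D(U_j)\mathbf 1\{R_j\in I_l\}.\tag{B.5}
$$
We have $\rho NN_0h_kh_l\ge cn\Lambda^7$. By Bernstein's inequality, the coordinate is within $C\sqrt{\Lambda/(\rho NN_0h_kh_l)}\le n^{-1/2}$ of (B.5).

The summands in (B.5) are bounded by $O_{kl}$. By Hoeffding's inequality, (B.5) is within $CO_{kl}\Lambda/(\sqrt n\,\tau)=o(1)\,O_{kl}$ of its expectation. By Lemma 3, the two errors together have norm $o(A_k)$.

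The expectation of $d_k$ is the difference of the two averages of $f(U_i)$. By Lemma 2(b) and the DKW bound, the two averages of $u_i$ are $\pm1/2+O(\zeta)$. Expansion (4.2) and straightness now give
$$
\|d_k-a_{k1}\|=O(\zeta)A_k.\tag{B.6}
$$

**Step 2: the scores.** Let $e=d_k/\|d_k\|$, and write $e(R)=e_l$ for $R\in I_l$. Then $\mathbb Ee(R)^2\le2$ and $|e(R)|\le C\tau^{-1/2}$. For $b\ge1$, given $e$ and $(U_i,R_i)$,
$$
\langle Y_{ib},e\rangle=\frac1{\rho N_0}\sum_{j\in Z_b}G_{ij}\,e(R_j)
$$
is an average of independent terms with mean $\langle f(U_i),e\rangle$. Let $\bar Y_{ib}$ be $Y_{ib}$ with $G_{ij}$ replaced by $\rho w(U_i,U_j)$. Bernstein's inequality gives
$$
|\langle Y_{ib}-f(U_i),e\rangle|\le C(\sigma\Lambda+\sigma^2\Lambda^2\tau^{-1/2})\le C\sigma\Lambda,
\qquad|\langle\bar Y_{ib}-f(U_i),e\rangle|\le\frac{C\Lambda}{\sqrt n}.\tag{B.7}
$$

Define the noise-free score and its polynomial approximation by
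$$
s(x)=\frac{\langle f(x)-m_k,d_k\rangle}{\|d_k\|^2},\qquad q(u)=s(\bar x_k)+\sum_j\frac{\langle a_{kj},d_k\rangle}{\|d_k\|^2}u^j .
$$
By (4.2), $s(x)=q(u)+O(\varepsilon)$ on $I_k^+$.

Apply (B.7) with $b=B+1$ to the nodes that define $m_k$. The average of their $u_i$ is $O(\zeta)$, and $\sigma\Lambda/A_k\le2\Lambda^{-3}$ by (B.4). Hence $s(\bar x_k)=O(\zeta)$. With (B.6) and straightness, this gives $|q(z)-z|=O(\zeta)$ for complex $|z|\le4$. We fix $\zeta$ so that this bound is at most $1/100$.

By Cauchy's estimate, $|q'-1|\le1/100$ on $|z|\le3$, so $q$ is injective there. By Rouché's theorem it has an analytic inverse on $|z|<2$. The point $u_*=q^{-1}(0)$ is real, and $|u_*|\le1/100$. For large $n$, $|s(x)-u|\le1/50$ on $I_k^+$. Given $\mathcal F$, the functions $s$ and $q$ depend only on the data in $V_2\cup Z_0\cup Z_{B+1}$.

**Step 3: removing the noise.** For $i\in\mathcal J_k$, (B.7) and (B.4) give $|S_{ib}-s(U_i)|\le C\Lambda^{-3}=o(B^{-2})$. By Lemma A, $|\kappa^\natural(S_i)|\le\omega$.

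Let $\tilde S_{ib}$ be the projection of $S_{ib}$ onto $[s(U_i)-B^{-2},s(U_i)+B^{-2}]$. With high probability, $\tilde S_{ib}=S_{ib}$ for all $i$ and $b$. Let $\mathcal G$ be generated by $\mathcal F$, all labels and ranks, and the edges between $V_2$ and $Z_0\cup Z_{B+1}$. Given $\mathcal G$, the variables $\tilde S_{ib}$ are independent.

Under (B.6) we always have $|S_{ib}-s(U_i)|\le C\tau^{-3/2}/\rho\le n^2$. So $\mathbb E|\tilde S_{ib}-S_{ib}|\le n^{-18}$. By Markov's inequality, with high probability the projection changes each conditional mean by at most $1/n$. The second bound in (B.7) then yields
$$
\big|\mathbb E[\tilde S_{ib}\mid\mathcal G]-s(U_i)\big|\le C\Lambda\varepsilon .
$$
A polar form is affine in each variable. By independence and Lemma A(iii), for $\psi\in\{\kappa,\Psi\}$,
$$
\mathbb E[\psi^\natural(\tilde S_i)\mid\mathcal G]=\psi^\natural\big(\mathbb E[\tilde S_i\mid\mathcal G]\big)=\psi(s(U_i))+O(\Lambda^4\varepsilon).
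$$

Both $\psi^\natural(\tilde S_i)$ and $\psi(s(U_i))$ are $O(\Lambda)$. Apply Hoeffding's inequality first given $\mathcal G$, and then to the pairs $(U_i,R_i)$ given $s$ and $q$. Each application contributes $O(\Lambda^{3/2}n^{-1/2})$. For $0\le j\le\ell$ we obtain
$$
\frac1N\sum_{i\in\mathcal J_k}\psi^\natural(S_i)(u_i-u_*)^j=\mathbb E\big[\mathbf 1\{R\in I_k\}\psi(s(U))(u-u_*)^j\big]+O(\Lambda^4h_k\varepsilon).\tag{B.8}
$$
The expectation is over a fresh pair $(U,R)$, and $u$ is the local coordinate of $U$.

**Step 4: the weights.** By Lemma 2(b), the events $\{R\in I_k\}$ and $\{U\in I_k\}$ differ only when $U\in I_k^+$ and $|u|\ge1-4\zeta$. There $|\kappa(s(U))|\le Cn^{-2}$. Replacing $s$ by $q$ changes $\kappa(s)$ by $O(\Lambda^3\varepsilon)$, by Lemma A(iii). So for $\psi=\kappa$, the right side of (B.8) equals
$$
\frac{h_k}2\Big(\int_{-1}^1\kappa(q(u))(u-u_*)^j\,du+O(\Lambda^4\varepsilon)\Big).
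$$
Substitute $z=q(u)$ and apply Lemma A(i) and (ii) with $\varphi=(q^{-1}-u_*)^j(q^{-1})'$. The integral equals $\mathbf 1\{j=0\}/q'(u_*)+O(n^{-2})$.

The case $j=0$ shows that the denominator of $v_i$ exceeds $Nh_k/4$. Thus equal weights are not used, and
$$
\sum_{i\in\mathcal J_k}v_i(u_i-u_*)^j=O(\Lambda^4\varepsilon),\qquad1\le j\le\ell.\tag{B.9}
$$

**Step 5: the location.** By Lemma 2(b) and Lemma A(i),
$$
\mathbf 1\{R<x_{k-1}\}+\mathbf 1\{R\in I_k\}\Psi(s(U))=\mathbf 1\{U<x_{k-1}\}+\mathbf 1\{U\in I_k\}\Psi(s(U))+O(n^{-2}).
$$
Use (B.8) for $\Psi$ with $j=0$, and Hoeffding's inequality for the count in $\hat x_k$. Before projection,
$$
\hat x_k=x_{k-1}+\frac{h_k}2\int_{-1}^1\Psi(q(u))\,du+O(\Lambda^4h_k\varepsilon).
$$
Integration by parts and Lemma A give
$$
\int_{-1}^1\Psi(q(u))\,du=\Big[(u-u_*)\Psi(q(u))\Big]_{-1}^1+\int_{q(-1)}^{q(1)}(q^{-1}(z)-u_*)\kappa(z)\,dz=1+u_*+O(n^{-2}).
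$$
So $\hat x_k$ has local coordinate $u_*+O(\Lambda^4\varepsilon)$, and the projection does not move it. Together with (B.9), this proves $\mu_k\le C\Lambda^4\varepsilon$. The argument for $V_5$ is identical. ∎

### B.6 Proof of Lemma 6

The event $\mathcal E$, the weights and the locations do not involve the edges between $V_4$ and $V_5$. Condition on everything except these edges. On $\mathcal E$, the variance of $\hat H_{kl}$ is at most
$$
\frac1\rho\sum_{\mathcal J_k}v_i^2\sum_{\mathcal J'_l}v_j^2\le\frac{C\Lambda^4}{n\lambda h_kh_l}.
$$
The variances contribute at most $C\Lambda^4K^2/(n\lambda)\le C/n$ in total.

For the bias, fix $y\in I_l^+$ and expand $w(\cdot,y)$ at $\hat x_k$ in powers of $(x-\hat x_k)/h_k$. By the equivalence of norms on polynomials, the nonconstant coefficients are at most $C(O_{kl}+h_k^\alpha)$. The weights sum to one, so
$$
\Big|\sum_{i\in\mathcal J_k}v_iw(U_i,y)-w(\hat x_k,y)\Big|\le C(\mu_kO_{kl}+\Lambda h_k^\alpha).
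$$
Apply this with $y=U_j$ and sum against $v_j$. Then apply the same bound in the second variable. The bias of $\hat H_{kl}$ is at most
$$
C\Lambda(\mu_kO_{kl}+\mu'_lO_{lk})+C\Lambda^2(h_k^\alpha+h_l^\alpha),
$$
where $\mu'_l$ is the analogue of $\mu_l$ for $V_5$. By Lemmas 3 and 5,
$$
\sum_{k\ \mathrm{good}}h_k\mu_k^2\sum_lh_lO_{kl}^2\le C\Lambda^{12}\sum_kh_k\eta_k^2\le C\Lambda^{12}(\hat\Phi+1/n).
$$
The sum with $\mu'_l$ is bounded in the same way, and the remaining terms contribute $C\Lambda^4\hat\Phi$. ∎

### B.7 Proof of Theorem 1

Work on the events of Lemmas 2 and 5, and let $(x,y)\in I_k\times I_l$. By Lemma 4, at least $3/4$ of the groups in each run contain only good cells. So at least $9/16$ of the $Q^2$ interpolants use only good cells, and the median lies between the smallest and the largest of these.

The locations lie in the middle halves of cells of comparable length. The interpolation operator in each variable therefore has bounded norm, and tensor interpolation of the exact values of $w$ has error $O(h_k^\alpha+h_l^\alpha)$. It follows that
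$$
|\hat w(x,y)-w(x,y)|^2\le C(h_k^{2\alpha}+h_l^{2\alpha})+C\sum_{k',l'}\big(\hat H_{k'l'}-w(\hat x_{k'},\hat y_{l'})\big)^2,
$$
where $k'$ and $l'$ range over the good cells in the runs of $k$ and $l$. Integrate, and apply Lemma 6 and Lemma 2(c). The exceptional events contribute $O(n^{-2})$. ∎

### B.8 Proof of Theorem 2

Constants now depend only on $(\alpha,L_0,\varepsilon_*)$, and $k=\lceil\log n\rceil$. We use Le Cam's two-point bound: if two graphons generate laws at total variation distance at most $1/2$, then the minimax risk is at least a constant times their squared distance.

For a number $\bar g\ge\varepsilon_*/2$, consider the bilinear form
$$
\mathcal K(\xi,\xi')=\xi_1\xi_1'/\bar g+\xi_2\xi_3'+\xi_3\xi_2' .
$$
A law $\nu$ on $[-1,1]^3$ generates a graph by drawing independent *types* $\xi^{(i)}\sim\nu$ and joining $i$ to $j$ with probability $\rho\mathcal K(\xi^{(i)},\xi^{(j)})$.

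**Lemma B.** Let $\nu_\pm=\int\nu_\pm^z\,\pi(dz)$, and suppose that $\varepsilon_*/2\le\mathcal K\le1-\varepsilon_*/2$ on all pairs from the union of their supports. Suppose that for every $z$, the laws $\nu_+^z$ and $\nu_-^z$ have equal moments up to order $k$ and are supported in a common set of diameter at most $C\sigma$. Then, for large $n$, the two graph laws are within $1/n$ in total variation.

*Proof.* Change the law of one node's type at a time. It suffices to show that each change costs at most $n^{-2}$. Condition on this node's $z$, on the other types, and on the edges not incident to the node.

Fix $\xi^0$ in the support of $\nu_+^z$ and put $k_j=\mathcal K(\xi^0,\xi^{(j)})$. The likelihood ratio of the node's edges $(G_j)$ under type $\xi$, relative to type $\xi^0$, is
$$
\prod_j\big(1+\mathcal K(\xi-\xi^0,\xi^{(j)})X_j\big),\qquad X_j=\frac{G_j-\rho k_j}{k_j(1-\rho k_j)} .
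$$
Under $\xi^0$ the $X_j$ are independent and centered, with $\mathbb EX_j^2\le C\rho$.

Expand the product and integrate against $\nu_+^z-\nu_-^z$. Products of at most $k$ factors have coefficients that are polynomials of degree at most $k$ in $\xi$, so they cancel. The remaining products are orthogonal. The squared $L^2$ norm of the difference is therefore at most
$$
4\sum_{s>k}\frac{(Cn\rho\sigma^2)^s}{s!}=4\sum_{s>k}\frac{C^s}{s!}\le n^{-4}.
$$
The $L^2$ norm bounds the total variation distance. ∎

Fix a nonzero smooth function $\beta$ with compact support in $(0,1)$, odd about $1/2$, with $|\beta|,|\beta'|\le1$. A *bump* on an interval of length $p$ is the rescaled copy of $\beta$ multiplied by $c_1p^\alpha$, where $c_1$ is a small constant. Bumps have mean zero. A sum of bumps on disjoint intervals, with coefficients in $[-1,1]$, has bounded Hölder norm.

The graphons below have nondecreasing degree functions within $\sigma/2$ of $g$. Adding $n^{-4}(x+y)$ makes the degree functions strictly increasing and changes the graph laws by $O(n^{-2})$. We leave this final modification implicit.

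**The term $\Phi_g$.** Let $r=c_1\sigma$. Intersect the intervals $J_b$ of Appendix B.1 with one half of $[0,1]$. By Lemma 1, the half can be chosen so that the resulting intervals $J$ satisfy $\sum_J|J|^{2\alpha+1}\ge c\,\Phi_g(\sigma)$. Let $\psi$ be a bump on the other half. We define functions $\tilde g$ and $\phi$ on each $J$, writing $p=|J|$. Elsewhere, $\tilde g=g$ and $\phi=0$.

*Long intervals, $p^\alpha\ge r$.* Let $\tilde g=g\circ\chi$. Here $\chi$ is the rescaling to $J$ of a fixed smooth nondecreasing map that is the identity near the endpoints and constant on the middle third. Let $\phi$ be a bump on the middle third. Since $\beta$ is odd, $(\tilde g,\phi)$ and $(\tilde g,-\phi)$ have the same law on $J$.

To check smoothness, let $a$ be the left endpoint of $J$. The function $u\mapsto p^{-\alpha}(g(a+pu)-g(a))$ is bounded by 1, and its highest derivative has Hölder constant at most $L_0$. Its full Hölder norm is therefore bounded, and this remains true after composition with a fixed smooth map. Rescaling shows that $\|\tilde g-g\|_\alpha\le C$. Also $\|\tilde g-g\|_\infty\le r$.

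*Short intervals, $p^\alpha<r$.* Keep $\tilde g=g$. Divide $J$ into $m=k^2+1$ equal slots, and let $\phi$ be a combination of the bumps on these slots with a unit coefficient vector in $\mathbb R^m$. Consider the integrals $\int_Jg^i\phi^j$ with $j$ odd and $i+j\le k$. There are at most $k^2$ of them, and they are odd continuous functions of the coefficient vector. By the Borsuk–Ulam theorem, some unit vector makes them all vanish. Then $(g,\phi)$ and $(g,-\phi)$ have equal moments up to order $k$ on $J$, and they lie in a set of diameter $O(\sigma)$.

Now set $\bar g=\int\tilde g$ and
$$
w_\pm(x,y)=\tilde g(x)\tilde g(y)/\bar g\pm\big(\phi(x)\psi(y)+\psi(x)\phi(y)\big).
$$
Both graphons have degree function $\tilde g$ and bounded Hölder norm. They correspond to the types $(\tilde g(U),\pm\phi(U),\psi(U))$. For small $c_1$, Lemma B applies: take $z$ to be the interval when $U$ lies in a short interval, and the type itself otherwise. Finally,
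$$
\|w_+-w_-\|_2^2=8\|\phi\|_2^2\|\psi\|_2^2\ge c\sum_J(|J|/m)^{2\alpha+1}\ge c\Lambda^{-4\alpha-2}\Phi_g(\sigma).
$$

**The term $1/n$.** Let $q_t(x)=x+t\sin2\pi x$ with $t=c_2n^{-1/2}$ and $c_2$ small. For $a\in\{0,\varepsilon_*\}$ put
$$
w_t^a(x,y)=\frac{g(q_t(x))\,g(q_t(y))}{\int g}+a\big(q_t(x)-\tfrac12\big)\big(q_t(y)-\tfrac12\big).\tag{B.10}
$$
The second term does not affect degrees. So the degree function is nondecreasing and within $Ct\le\sigma/2$ of $g$.

Sampling from $w_t^a$ is the same as sampling from $w_0^a$ with labels $q_t(U_i)$, whose density is $1+O(t)$. The Kullback–Leibler divergence between the two graph laws is thus at most $Cnt^2$, and their total variation distance is at most $1/4$ for small $c_2$.

The difference between $w_t^{\varepsilon_*}-w_0^{\varepsilon_*}$ and $w_t^0-w_0^0$ has $L^2$ norm at least $ct$. Hence $\|w_t^a-w_0^a\|_2\ge ct/2$ for one of the two values of $a$. Le Cam's bound, applied to each of the two constructions, completes the proof. ∎

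### B.9 Proof of Theorem 3

**Upper bounds.** On $\mathcal S(\gamma)$ we have $t_{g_w}(x,\sigma)\le\min\{1,2\sigma/\gamma\}$. Theorem 1 gives the first upper bound, which also bounds the risk in $\delta_2$.

Corollary 3.6(ii) of Klopp, Tsybakov and Verzelen (2017), with $\alpha\ge1$ and $\lambda\ge C$, bounds the $\delta_2^2$ risk of restricted least squares, rescaled by $1/\rho$, by
$$
C\big\{(n\lambda)^{-1/2}+\lambda^{-1}\log\lambda+n^{-1}\big\}\le C\Lambda/\lambda .
$$
For $\lambda<C$ the bound $C\Lambda/\lambda$ is trivial. Choosing the better of the two estimators gives the second upper bound.

**The term $1/n$.** For graphons with increasing degree functions, Jensen's inequality and the rearrangement inequality give
$$
\delta_2(w,w')\ge\|g_w-g_{w'}\|_2.\tag{B.11}
$$
Use (B.10) with $a=0$ and $g(x)=1/4+x/10$. The two degree functions are $g$ and $g\circ q_t$. Both have slope at least $1/20$, and they are at distance of order $t$. This gives the lower bound $c/n$ for both losses.

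For the remaining terms, let $g(x)=1/4+2\gamma x$, which satisfies (5.1) with $\varepsilon_*=1/5$. Divide $[0,1/2]$ into $\lceil\gamma/\sigma\rceil$ intervals of equal length $p$. Then $p\ge\min\{1,\sigma/\gamma\}/4$, and $g$ varies by at most $\sigma$ on each interval.

**Canonical loss.** Divide each interval into $m=k^3$ equal slots. There are $2^m$ subsets of $\{1,\dots,m\}$, and at most $(2m)^{(k+1)^2}$ possible vectors of their power sums of orders $0,\dots,k$. For large $k$, two distinct subsets $T_+$ and $T_-$ therefore share all these sums, and so do their complements. This is the classical counting argument for the Prouhet–Tarry–Escott problem.

Let $\phi_\pm$ have a bump on each slot indexed by $T_\pm$, in every interval. Let $\psi$ be a bump on $[1/2,1]$. The graphons with types $(g,\phi_\pm,\psi)$ and $\bar g=\int g$ have degree function $g$.

Let $z$ record the interval, the offset of $U$ within its slot, and whether that slot carries a bump. On $[1/2,1]$, let $z=U$. The law of $z$ is the same under both signs, because $|T_+|=|T_-|$. Given $z$, the last two coordinates of the type are fixed, and the first is an affine function of the slot index. So Lemma B applies. The squared distance between the two graphons is at least
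$$
c\,m^{-1}(p/m)^{2\alpha}\ge c\Lambda^{-6\alpha-3}\min\{1,(\gamma^2\lambda)^{-\alpha}\}.
$$

**Loss up to relabeling.** The class grows as $\gamma$ decreases, and the claimed rate is constant for $\gamma\le\sigma/20$. We may thus assume $\gamma\ge\sigma/20$, so that $p\ge c\sigma/\gamma$.

Divide each interval into $m=k+1$ equal slots. On each interval, let $\phi$ be a combination of rescaled copies of $\beta$ on the slots, with a unit coefficient vector, multiplied by $c_1\min\{(p/m)^\alpha,\gamma p/m\}$. Then $g_\pm=g\pm\phi$ have slope at least $\gamma$ and bounded Hölder norm.

By the Borsuk–Ulam theorem, the coefficients can be chosen so that $g_+^j-g_-^j$ integrates to zero on each interval for $1\le j\le k$. Lemma B applies to the types $(g_\pm,0,0)$, whose graphons have degree functions $g_\pm$. By (B.11), their squared $\delta_2$ distance is at least
$$
4\|\phi\|_2^2\ge c\,m^{-2\alpha-1}\min\{p^{2\alpha},\gamma^2p^2\}\ge c\Lambda^{-2\alpha-1}\min\{(\gamma^2\lambda)^{-\alpha},\lambda^{-1}\}.
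$$
Le Cam's bound completes the proof. ∎
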